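# Variable selection without sparsity for multivariate response data: a sharp threshold under Gaussian design and random coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we show that a large number of responses can take the place of a sparsity assumption. We study multivariate linear regression with $n$ subjects, polynomially many predictors $p\gg n$, and $q\le\infty$ responses, where any of the $2^p$ subsets may be the true model. The errors are Gaussian with an arbitrary unknown covariance. The predictors are Gaussian with an unknown, well-conditioned correlation matrix $\Sigma$, subject to a row-sum bound on the inverse of its entrywise square $\Sigma\circ\Sigma$. The active coefficient vectors are independent and Gaussian with unknown covariances, each contributing a share of order $\theta<1/p$ to the response covariance. We determine the threshold for consistent selection, including its constant, and attain it in $O(n^2p)$ operations. Collinearity enters only through the diagonal of $(\Sigma\circ\Sigma)^{-1}$. For independent predictors, $\theta=R^2/p$ and $q\ge n$, which includes functional responses, uniformly consistent selection is possible below $p=R^2n^{3/2}/\sqrt{72\log n}$ and impossible above it.

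## 1. Introduction

Studies in genomics, chemometrics and imaging often record hundreds of responses, or entire curves, along with more predictors than subjects. Theory for variable selection in this setting nearly always assumes that few predictors matter. For highly polygenic traits, among other examples, that assumption is doubtful. It is also hard to remove. Once more than $n$ predictors are active, a great many models fit the data exactly, and the coefficients cannot be recovered from the fitted values.

Koner and Williams [15], building on [22], proposed the epsilon admissible subsets (EAS) approach to handle correlated predictors, an arbitrary response covariance and a possible lack of sparsity. Their consistency theorem nevertheless requires a fixed number $q$ of responses and a true model of size at most $n^\alpha$ with $\alpha<1$. Their fiducial distribution gives no mass to models with $n-q$ or more predictors. They name growing $q$ and functional responses as the next problem.

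We show that growing $q$ is what allows sparsity to be dropped, and we find the exact limit of selection without it. We work with a Gaussian design and independent Gaussian coefficient vectors. Each active predictor contributes between $\theta$ and a constant multiple of $\theta$ of the response covariance, and $p\theta<1$, so that all predictors may be active together. With $\Sigma$ the correlation matrix of the predictors, put

$$
d=\min(q,n-1),\quad N=nd(n-d)+\frac{d^3-d}{3},\quad \lambda=\frac{N\theta^2}{16},\quad v_j=\big[(\Sigma\circ\Sigma)^{-1}\big]_{jj}. \tag{1}
$$

Under Conditions 4.1 and 4.2, if $\lambda\to\infty$, $\lambda=O(\log n)$ and $q/\log n\to\infty$, then the minimax expected number of misclassified predictors is

$$
\sum_{j=1}^p\exp\{-(1+o(1))\,\lambda/v_j\}.
$$

The point at which this sum equals one is a sharp threshold. Above it, a polynomial-time selector finds the true model with probability tending to one, without knowing $\Sigma$, the error covariance or the coefficient covariances. Below it, the worst-case success probability of every selector tends to zero, even if $\Sigma$ is known.

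The formula has three consequences.

1. The true model may be far larger than the sample. It can have order $n\sqrt{d/\log n}$ predictors.
2. The cost of collinearity is the variance inflation factor $v_j$ of the *squared* correlations. Neither $\Sigma$ nor $\Sigma^{-1}$ has to be sparse.
3. With an unrestricted error covariance, the information stops growing at $q=n-1$. Selectors that are invariant under all linear transformations of the responses, such as the log-determinant information criteria, also lose the cubic term of $N$.

Existing selection theory for multivariate regression falls mostly into two groups. Results for penalized estimators, including [8, 19], allow $p\gg n$ but require fewer than $n$ active predictors. Results for information criteria and knock-one-out statistics [2, 23] allow $q$ proportional to $n$ and an unknown covariance, but require $p+q<n$. Sharp results under Hamming loss for sequence models are in [6, 7].

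The closest work is in signal processing, where it is known that second moments can reveal a support larger than $n$ [9, 20]. Ramesh, Murthy and Tyagi [21] show that order $(s/n)^2\log\{s(p-s)\}$ responses are necessary and sufficient for a support of size $s>2n$. They assume independent responses and independent predictors, and they draw a new design for each response. Our result has a single correlated design and unknown covariances, and it gives the exact constant. We know of no earlier guarantee for more than $n$ active predictors under an unrestricted response covariance.

Several of our tools have earlier sources. The linear relation between marginal association statistics and squared correlations underlies LD score regression [5]. Iterating on fresh subsamples follows the golfing scheme of Gross [10]. The two marginal likelihoods in our lower bound appear in McCullagh [16], who observed that the fully invariant one loses information once $q>n/2$. The use of the triangular group in minimax arguments is the classical Hunt–Stein idea [12, 14].

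Section 2 describes the model and the statistic, and Section 3 gives the algorithm. Section 4 states the conditions, the supporting results and the main theorem. Distributional calculations are in Appendix A and proofs are in Appendix B.

### Notations

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_{\rm F}$ for the Frobenius norm. The norm $\|\cdot\|_\infty$ is the largest absolute entry of a vector or the largest absolute row sum of a matrix. The symbol $\circ$ is the entrywise product, $\preceq$ is the positive semidefinite order, $\triangle$ is the symmetric difference, and $D_u=\operatorname{diag}(u)$. Limits are as $n\to\infty$. A sequence is *negligible* if it is $O(n^{-A})$ for every $A$. A *selector* is a possibly randomized map from the data to subsets of $\{1,\dots,p\}$.

## 2. Methodology

With subjects in rows, the model is

$$
Y=XB+E .
$$

The $n$ rows of $X=(x_1,\dots,x_p)$ are independent $\mathrm N(0,\Sigma)$ with $\Sigma_{jj}=1$. The rows of $E$ are independent $\mathrm N(0,V)$. The $p$ rows of $B$ are independent, row $j$ being $\mathrm N(0,G_j)$. The matrices $X,B,E$ are independent, and the true model is $M_{\rm o}=\{j:G_j\ne0\}$.

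We ask only that the finite leading blocks of $V$ be positive definite. When $q=\infty$, the responses are the coordinates of a curve in an orthonormal basis and all covariances have finite trace. The matrix-normal coefficients of [1, 4] have every $G_j$ proportional to $V$, which we do not require.

The marginal covariance of a response vector is $W=V+\sum_jG_j$. Fix a constant $C_0$.

**Definition 2.1.** The class $\mathcal P(\theta)$ consists of all $(V,G_1,\dots,G_p)$ such that, for each $j$,
$$
G_j=0\qquad\text{or}\qquad \theta W\preceq G_j\preceq C_0\theta W .
$$

This class is unchanged by invertible linear transformations of the responses. If $p\theta<1$, every subset $M$ is a possible true model: take $G_j=\theta W$ for $j\in M$ and $V=(1-|M|\theta)W$.

Large models cannot be compared by their residuals, so we start from one predictor at a time. Let $P_k$ be the projection onto the span of the first $k$ columns of $Y$. Put $a_k=1$ for $k<d$ and $a_d=(n-d+1)/2$, and define

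$$
T_j=\frac2N\sum_{k=1}^d a_k\Big(\|P_kx_j\|^2-\frac kn\|x_j\|^2\Big). \tag{2}
$$

Given $B$, let $\rho_{jk}^2$ be the population squared multiple correlation between predictor $j$ and the first $k$ responses. Since $\mathbb E(\|P_kx_j\|^2\mid B)=k+(n-k)\rho_{jk}^2$,

$$
\mu_j:=\mathbb E(T_j\mid B)=\frac2N\sum_{k=1}^d a_k(n-k)\rho_{jk}^2 . \tag{3}
$$

An inactive predictor can have $\mu_j>0$ through its correlation with active ones. To describe this effect, let $A^\top A$ be the leading $d\times d$ block of $W$, with $A$ upper triangular. Let $G_j^{(d)}$ be the corresponding block of $G_j$. The *variance share* of predictor $j$ is

$$
\vartheta_j=\sum_{k=1}^d\alpha_k\big[A^{-\top}G_j^{(d)}A^{-1}\big]_{kk},\qquad \alpha_k=\frac{(n-k)(n-k+1)}N .
$$

The $\alpha_k$ sum to one. On $\mathcal P(\theta)$, therefore, $\vartheta_j=0$ for inactive predictors and $\vartheta_j\ge\theta$ for active ones. Lemma 4.4 shows that $\mu$ is close to $\Omega\vartheta$, where
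$$
\Omega=\Sigma\circ\Sigma .
$$
We thus select predictors by solving $\Omega z=T$ and thresholding the solution.

## 3. Model estimation and computational techniques

The matrix $\Omega$ is unknown, and $\Sigma$ cannot in general be estimated consistently when $p\gg n$. However, the entrywise product of two independent sample covariance matrices is unbiased for $\Omega$. It acts accurately on any one vector chosen in advance, which is enough for an iterative solver.

**Algorithm 3.1.** Let $L=\lceil\log^3n\rceil$, $m=\lfloor n/\log^4n\rfloor$ and $h=1/\log n$.

1. Set aside $2L$ disjoint batches of $m$ subjects. Let $\widehat\Sigma_1,\dots,\widehat\Sigma_{2L}$ be the uncentered sample covariance matrices of their predictors.
2. Compute $T$ from the other $n'=n-2Lm$ subjects, with $n'$ in place of $n$ in (1) and (2).
3. Starting from $z_0=0$, compute for $l=1,\dots,L$
$$
z_l=z_{l-1}+h\big\{T-(\widehat\Sigma_{2l-1}\circ\widehat\Sigma_{2l})z_{l-1}\big\}.
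$$
4. Return $\widehat\vartheta=z_L$ and $\widehat M=\{j:\widehat\vartheta_j>\theta/2\}$.

Step 2 needs one QR decomposition and $O(ndp)$ operations. The product in Step 3 is the diagonal of $\widehat\Sigma_{2l-1}D_{z_{l-1}}\widehat\Sigma_{2l}$ and costs $O(m^2p)$. The total cost is $O(n^2p)$. In statements about $\widehat\vartheta$, the variance shares are also defined with $n'$ in place of $n$.

## 4. Theoretical results

We first state the conditions and the results behind the upper bound, and then two lemmas behind the lower bound. The main result is Theorem 4.9.

**Condition 4.1** (*High dimension without sparsity*). $p/n\to\infty$, $\log p=O(\log n)$, and $0<\theta<1/p$.

In particular $n\theta\to0$. Since $n^2d/3\le N\le n^2d$, we also have $\lambda=o(d)$, and $\lambda\to\infty$ forces $p=o(n^{3/2})$.

**Condition 4.2** (*Collinearity*). For a constant $\kappa\ge 1$, the eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$ and $C_0\ge\kappa+2$. Moreover, $\|\Omega^{-1}\|_\infty=o(\sqrt{p/n})$.

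By Schur's product theorem, the eigenvalues of $\Omega$ also lie in $[1/\kappa,\kappa]$, so $1\le v_j\le\kappa$. In addition, $\|\Omega\|_\infty=\max_j(\Sigma^2)_{jj}\le\kappa$.

Given the eigenvalue bounds, the last requirement holds for AR(1) correlation and for block diagonal $\Sigma$ with blocks of size $o(p/n)$. It also holds for every $\Sigma$, however dense, whose largest eigenvalue is at most a constant below 2, because $\Omega$ is then diagonally dominant.

The first lemma is non-asymptotic and holds for every fixed coefficient matrix.

**Lemma 4.3.** Suppose $\|\Sigma\|\le\kappa$. For all $B$, $V$ and $u\in\mathbb R^p$, and all $t$ with $2\kappa n|t|\|u\|_\infty<N$,
$$
\log\mathbb E\big(e^{t u^\top(T-\mu)}\mid B\big)\le\frac{t^2}N\cdot\frac{u^\top\Omega u+6\kappa (n/d)\|u\|^2\max_j\rho_{jd}^2}{1-2\kappa n|t|\|u\|_\infty/N}.
$$

If $\Sigma=I$, then $\mu_j=0$ for every inactive predictor, and Lemma 4.3 controls the thresholding of $T$ for deterministic coefficients. In the upper bound, the randomness of $B$ is used only in the next lemma.

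**Lemma 4.4.** Assume Conditions 4.1 and 4.2, $q/\log n\to\infty$, and $G_j\preceq C_0\theta W$ for all $j$. Outside an event of negligible probability,
$$
\max_j\rho_{jd}^2=O(d\theta)\qquad\text{and}\qquad\|\Omega^{-1}\mu-\vartheta\|_\infty=o(\theta).
$$
All bounds are uniform in $V$ and the $G_j$.

Next, the iteration solves the linear system accurately in every coordinate.

**Lemma 4.5.** Assume Condition 4.2 and $p\le n^{3/2}$. For any fixed input $T\in\mathbb R^p$, Step 3 of Algorithm 3.1 satisfies
$$
\|z_L-\Omega^{-1}T\|_\infty\le n^{-1/5}\|\Omega^{-1}T\|_\infty
$$
outside an event whose probability is negligible, uniformly in $T$.

Together, the three lemmas give a tail bound for each estimated share.

**Theorem 4.6.** Assume the hypotheses of Lemma 4.4 and $\lambda\to\infty$. There is a negligible sequence $\varepsilon_n$ such that
$$
\mathbb P\big(|\widehat\vartheta_j-\vartheta_j|\ge x\theta\big)\le\exp\{-(1-o(1))\,4x^2\lambda/v_j\}+\varepsilon_n .
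$$
This is uniform in $j$, $V$ and $G_1,\dots,G_p$, and in $x$ over compact subsets of $(0,\infty)$.

For the lower bound we use the submodel $G_j=g_jV$, with $g\in[0,\infty)^p$. Given $X$, the matrix $Y$ is then matrix-normal, with response covariance $V$ and covariance
$$
K_g=I+XD_gX^\top
$$
between subjects. The next lemma is a Hunt–Stein argument. It shows that, in the worst case over $V$, the responses carry no information beyond the nested spans of their columns.

**Lemma 4.7.** Fix a finite set of vectors $g$ and $\epsilon>0$. There are a prior on $V$ and a randomized function of $(X,P_1,\dots,P_d)$, both free of $g$, with the following property. For every $g$ in the set, the law of that function is within total variation $\epsilon$ of the law of $(X,Y)$ mixed over the prior.

Suppose the covariance between subjects is proportional to $e^H$, with $H$ symmetric and $\operatorname{tr}H=0$. Let $F_k$ be an orthonormal basis of the range of $P_k$. By Appendix A, the likelihood ratio of $(P_1,\dots,P_d)$ against $H=0$ is

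$$
\mathcal L_H=\prod_{k=1}^d\det(F_k^\top e^{-H}F_k)^{-a_k}. \tag{4}
$$

Put $\sigma^2(H)=N\|H\|_{\rm F}^2/\{2(n-1)(n+2)\}$.

**Lemma 4.8.** Let $H_j$, $j\in J$, be traceless symmetric matrices with $\max_j\|H_j\|\to0$. Take probabilities under $H=0$.

(a) If $\min_j\sigma(H_j)\to\infty$, then $\mathbb P(\mathcal L_{H_j}\ge1)\ge\exp\{-(1+o(1))\sigma^2(H_j)/8\}$, uniformly in $j$.

(b) The sum $\sum_{j\in J}\mathcal L_{H_j}$ tends to infinity in probability in each of two cases.

- *Case 1:* $|J|\to\infty$ and $\max_j\sigma^2(H_j)=o(\log|J|)$.
- *Case 2:* For some $\sigma\to\infty$, uniformly over $j\ne j'$, we have $\sigma^2(H_j)=(1+o(1))\sigma^2$ and $\sigma^2(H_j+H_{j'})=(2+o(1))\sigma^2$. Moreover, $\sigma^{-2}\log|J|$ stays in a compact subset of $(1/8,\infty)$.

We can now state the main result. Let
$$
\Psi(t)=\sum_{j=1}^pe^{-t/v_j},
$$
and define $\lambda_*$ by $\Psi(\lambda_*)=1$. Then $\log p\le\lambda_*\le\kappa\log p$.

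**Theorem 4.9.** Assume Conditions 4.1 and 4.2, and fix $\eta\in(0,1)$. Let $\widehat M$ be the output of Algorithm 3.1. Let $\widetilde M$ be any selector, which may depend on $\Sigma$ and $\theta$.

(i) If $\lambda\to\infty$ and $q/\log n\to\infty$, then for large $n$ and a negligible $\varepsilon_n$,
$$
\sup_{\mathcal P(\theta)}\mathbb E|\widehat M\triangle M_{\rm o}|\le\Psi\{(1-\eta)\lambda\}+\varepsilon_n .
$$
The term $\varepsilon_n$ can be omitted if $\lambda=O(\log n)$.

(ii) If $\lambda\to\infty$, then for large $n$,
$$
\sup_{\mathcal P(\theta)}\mathbb E|\widetilde M\triangle M_{\rm o}|\ge\Psi\{(1+\eta)\lambda\}.
$$

(iii) If $\lambda\ge(1+\eta)\lambda_*$, then $\inf_{\mathcal P(\theta)}\mathbb P(\widehat M=M_{\rm o})\to1$.

(iv) If $\lambda\le(1-\eta)\lambda_*$, then $\inf_{\mathcal P(\theta)}\mathbb P(\widetilde M=M_{\rm o})\to0$.

(v) Suppose $q<n$ and $\widetilde M(X,YC)=\widetilde M(X,Y)$ for all invertible $C$. Then (ii) and (iv) hold with $N$ replaced by $nq(n-q)$ in the definition of $\lambda$.

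A draw from a posterior or fiducial distribution over models is a selector. Part (iv) therefore rules out strong model selection consistency below the threshold, uniformly over $\mathcal P(\theta)$, for every such distribution. Part (v) shows that invariant selectors need a strictly stronger signal when $q/n$ tends to a limit in $(0,1)$. For $n\le q<\infty$, an invariant selector almost surely does not depend on $Y$ at all [16].

**Corollary 4.10.** Assume Conditions 4.1 and 4.2. Let $\Sigma_{ij}=\phi^{|i-j|}$ and $\theta=R^2/p$, with $|\phi|<1$ and $R^2\in(0,1)$ fixed. Put $v=(1+\phi^4)/(1-\phi^4)$. The threshold in Theorem 4.9(iii)–(iv) is
$$
p^2\log p=\frac{R^4N}{16v}.
$$
In particular, for $n-1\le q\le\infty$, let
$$
p_*=\frac{R^2\,n^{3/2}}{\sqrt{72\,v\log n}} .
$$
Selection among all $2^p$ models is uniformly consistent for Algorithm 3.1 if $p\le(1-\eta)p_*$, and for no selector if $p\ge(1+\eta)p_*$.

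Knowledge of $\theta$ can also be avoided. Let $\widehat v_j$ be coordinate $j$ of the output of Step 3 with input $e_j$, at the cost of $p$ further runs of that step. Retain predictor $j$ when
$$
\widehat\vartheta_j>2\{(1+\eta)\widehat v_j\log p/N\}^{1/2}.
$$
Under Conditions 4.1 and 4.2, this rule is uniformly consistent when $(1+2\eta)\max_jv_j\log p\le\lambda=O(\log p)$. Indeed, Lemma 4.5 gives $\max_j|\widehat v_j-v_j|\to0$ in probability, so the thresholds are below $\theta/2$. Theorem 4.6 and a union bound show that all estimation errors are below their thresholds with probability tending to one.

## 5. Concluding remarks

Many responses make it possible to identify a model with far more predictors than subjects, under correlated predictors and an arbitrary error covariance. In the model studied here, Theorem 4.9 gives the exact extent of this, for finite and functional responses alike.

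The results have several limits. They assume Gaussian predictors with a bounded spectrum, which excludes equicorrelated designs. They assume independent coefficient vectors of comparable size. The lower bounds are worst-case over $V$, so a particular $V$ may allow more. The sample splitting in Algorithm 3.1 was chosen for the asymptotic analysis, and we have not studied its numerical performance. Finally, the algorithm returns a single model. A fiducial distribution over all $2^p$ models that attains the same threshold would be a useful next step.

## Appendix A: Distribution of the Gram–Schmidt statistics

**The weights.** Direct summation gives $N=\sum_{k\le d}(n-k)(n-k+1)$ and

$$
\sum_ka_k\le n,\qquad\sum_kka_k=\frac{nd}2,\qquad\frac2N\sum_{l\ge k}a_l(n-l)=\alpha_k,\qquad2\sum_ka_kk(n-k)=N. \tag{5}
$$

The terms $(n-k)(n-k+1)$ decrease in $k$ and have average $n(n+1)/3$ over $k\le n-1$. Hence $n^2d/3\le N\le n^2d$ and $\alpha_k\le3/d$. Replacing $n$ by $n'$ changes $N$ by at most $2nd(n-n')=o(N)$.

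Let $f_1,\dots,f_d$ be the Gram–Schmidt vectors of the first $d$ columns of $Y$. Complete them, as a function of those columns, to an orthonormal basis of $\mathbb R^n$. Then

$$
T_j=\frac2N\sum_{k=1}^nw_k(f_k^\top x_j)^2,\qquad w_k=\begin{cases}(n+1-2k)/2,&k\le d,\\-d/2,&k>d.\end{cases} \tag{6}
$$

We have $|w_k|\le n/2$ and $4\sum_kw_k^2=N$. For the latter, both sides equal $n(n-1)$ at $d=1$, and both increase by $(n-d-1)(n-d)$ when $d$ increases by one.

**The law of $X^\top f_k$ given $B$.** Right-multiply the first $d$ responses by an upper triangular matrix with positive diagonal, so that they form a standard Gaussian matrix $U$. This leaves $f_1,\dots,f_d$ unchanged. Gaussian regression gives $X=UC^\top+Z$. Here $C=(c_1,\dots,c_d)$, and $Z$ is independent of $U$ with independent $\mathrm N(0,\Sigma-CC^\top)$ rows. Moreover, $\rho_{jk}^2=\sum_{l\le k}C_{jl}^2$.

By Bartlett's decomposition [18, Theorem 3.2.14], the triangular factor of $U$ has independent entries. Its $k$th diagonal entry is $\chi_{n-k+1}$, and the entries above the diagonal are standard normal. Consequently the vectors $t_k=X^\top f_k$, $k\le n$, are independent, with

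$$
t_k\overset{d}{=}\chi_{n-k+1}\,c_k+\mathrm N(0,\Sigma_k),\qquad\Sigma_k=\Sigma-\sum_{l\le k}c_lc_l^\top . \tag{7}
$$

The two summands are independent, and $c_k=0$ for $k>d$.

**The likelihood ratio (4).** Let $Y$ be matrix-normal with covariance $K$ between subjects. By a triangular transformation, we may take $V=I$. Write the first $d$ columns as $F_dR$, with $R$ upper triangular. The Jacobian of this factorization is proportional to $\prod_kR_{kk}^{n-k}$ [18, Theorem 2.1.13].

Let $F_d^\top K^{-1}F_d=S^\top S$, with $S$ upper triangular. The substitution $R\mapsto SR$ has Jacobian $\prod_kS_{kk}^{d-k+1}$. Integrating out $R$ shows that the density of $F_d$, relative to its law under $K=I$, is
$$
(\det K)^{-d/2}\prod_kS_{kk}^{-(n+d+1-2k)}=(\det K)^{-d/2}\prod_k\det(F_k^\top K^{-1}F_k)^{-a_k}.
$$
By (5), this is unchanged by rescaling $K$, which gives (4).

If $q<n$ and only $P_q$ is observed, the density is $(\det K)^{-q/2}\det(F_q^\top K^{-1}F_q)^{-n/2}$ [16, Appendix B]. This is (4) with $a_q=n/2$ and all other weights zero. For these weights, $2\sum_ka_kk(n-k)=nq(n-q)$.

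## Appendix B: Proof of lemmas and theorems

We use four standard facts.

**(F1)** If $\zeta\sim\mathrm N(0,\Gamma)$ and $A$ is symmetric, then with probability at least $1-2e^{-x}$,
$$
|\zeta^\top A\zeta-\operatorname{tr}A\Gamma|\le2\|\Gamma\|\big(\|A\|_{\rm F}\sqrt x+\|A\|x\big).
$$
See [3, Example 2.12].

**(F2)** A polynomial $Z$ of degree at most $k$ in Gaussian variables satisfies $\|Z\|_{L^r}\le(r-1)^{k/2}\|Z\|_{L^2}$ for $r\ge2$ [13, Chapter 5].

**(F3)** Haar measure on $SO(n)$, $n\ge3$, with the Frobenius Riemannian metric, satisfies $\operatorname{Ent}(f^2)\le(c_0/n)\mathbb E\|\nabla f\|^2$ for an absolute constant $c_0$. Hence 1-Lipschitz functions are sub-Gaussian with variance factor $O(1/n)$ [17, Chapter 5].

**(F4)** If $\sigma\to\infty$ and $\sigma^{-2}\log\mathbb Ee^{t\ell}\to t^2/2$ for every real $t$, then $\sigma^{-2}\log\mathbb P(\ell>x\sigma^2)\to-x^2/2$ for $x>0$. This is the Gärtner–Ellis theorem [11, Theorem 2.3.6].

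### Proof of Lemma 4.3

Write $D=D_u$, and take $s$ with $\beta:=2\kappa|s|\|u\|_\infty<1$. For $0\preceq\Gamma\preceq\Sigma$, set
$$
\Phi(\Gamma)=-\tfrac12\log\det(I-2sD\Gamma)-s\operatorname{tr}D\Gamma .
$$
In (7), integrate first over the Gaussian term and then over the chi variable. With $\nu=n-k+1$, this gives
$$
\mathbb Ee^{st_k^\top Dt_k}=\det(I-2sD\Sigma_k)^{-1/2}\big\{1-2sc_k^\top(I-2sD\Sigma_k)^{-1}Dc_k\big\}^{-\nu/2}.
$$
The expression in braces equals $\det(I-2sD\Sigma_{k-1})/\det(I-2sD\Sigma_k)$, which is positive. The centered log moment generating function of $t_k^\top Dt_k$ is therefore
$$
\Phi(\Sigma_k)+\nu\{\Phi(\Sigma_{k-1})-\Phi(\Sigma_k)\}.
$$

Since $-\frac12\log(1-2x)-x\le x^2/(1-2|x|)$ for $|x|<1/2$,
$$
\Phi(\Gamma)\le\frac{s^2\|\Gamma^{1/2}D\Gamma^{1/2}\|_{\rm F}^2}{1-\beta}\le\frac{s^2\|\Sigma^{1/2}D\Sigma^{1/2}\|_{\rm F}^2}{1-\beta}=\frac{s^2u^\top\Omega u}{1-\beta}.
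$$
The derivative of $\Phi$ at $\Gamma$ in the direction $cc^\top$ is
$$
2s^2c^\top D\Gamma^{1/2}(I-2s\Gamma^{1/2}D\Gamma^{1/2})^{-1}\Gamma^{1/2}Dc\le\frac{2\kappa s^2\|Dc\|^2}{1-\beta}.
$$
So the centered log moment generating function is at most $s^2(u^\top\Omega u+2\kappa n\|Dc_k\|^2)/(1-\beta)$.

By (6), $tu^\top T=\sum_ks_kt_k^\top Dt_k$ with $s_k=2tw_k/N$, and the terms are independent. Now sum the bounds, using
$$
\sum_ks_k^2=\frac{t^2}N,\qquad|s_k|\le\frac{n|t|}N,\qquad\sum_k\|Dc_k\|^2=\sum_ju_j^2\rho_{jd}^2,\qquad N\ge\frac{n^2d}3 .\qquad\square
$$

### Proof of Lemma 4.4

Keep the first $d$ responses and right-multiply them by $A^{-1}$. This preserves each $\rho_{jk}^2$. Afterwards $W=I$, $G_j\preceq C_0\theta I$ and $\vartheta_j=\operatorname{tr}(D_\alpha G_j)$. The stacked rows of $B$ form a Gaussian vector whose covariance has norm at most $C_0\theta$. We apply (F1) three times.

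First, let $W_B=V+B^\top\Sigma B$ be the response covariance given $B$. Its mean is $I$. For a unit vector $y$, the quadratic form $y^\top B^\top\Sigma By$ has matrix $\Sigma\otimes yy^\top$. Its Frobenius norm is at most $\kappa\sqrt p$ and its spectral norm is at most $\kappa$. Take $x=4d$ and a $1/4$-net of the sphere with at most $9^d$ points. Outside an event of negligible probability,
$$
\|W_B-I\|=O\{\theta(\sqrt{pd}+d)\}=O(\sqrt{n/p}).
$$

Second, let $y_i=B^\top\Sigma e_i$ be the covariance between predictor $i$ and the responses, given $B$. It is Gaussian with covariance $\sum_l\Sigma_{il}^2G_l\preceq\kappa C_0\theta I$. Taking $x=d$ gives $\max_i\|y_i\|^2\le5\kappa C_0d\theta$, outside an event of negligible probability.

Now $\rho_{ik}^2$ is the quadratic form of the first $k$ coordinates of $y_i$ in the inverse of the leading $k\times k$ block of $W_B$. Hence $\max_i\rho_{id}^2=O(d\theta)$. By (3), (5) and $\alpha_k\le3/d$,

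$$
\mu_i=\{1+O(\sqrt{n/p})\}\,y_i^\top D_\alpha y_i=y_i^\top D_\alpha y_i+O(\theta\sqrt{n/p}). \tag{8}
$$

Third, let $u=\Omega^{-1}e_j$. The sum $\sum_iu_iy_i^\top D_\alpha y_i$ is a quadratic form with matrix $\Sigma D_u\Sigma\otimes D_\alpha$. The diagonal of $\Sigma D_u\Sigma$ is $\Omega u=e_j$, so the mean of this form is exactly $\vartheta_j$. Since $\|u\|\le\kappa$, the matrix has Frobenius norm $O(d^{-1/2})$ and spectral norm $O(d^{-1})$. Taking $x=\sqrt{d\log n}$ shows that the form is $\vartheta_j+o(\theta)$ for all $j$, outside an event of negligible probability.

The remainder in (8) contributes $O(\|\Omega^{-1}\|_\infty\theta\sqrt{n/p})=o(\theta)$ to $u^\top\mu$. $\square$

### Proof of Lemma 4.5

Let $\Delta_l=\widehat\Sigma_{2l-1}\circ\widehat\Sigma_{2l}-\Omega$. For fixed $u$ and $z$, the variable $u^\top\Delta_lz$ is a centered two-sample U-statistic with kernel $(x^\top D_ux')(x^\top D_zx')$.

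The conditional mean of this kernel given $x$ is $x^\top D_u\Sigma D_zx$, whose variance is at most $2\kappa^4\|u\|^2\|z\|_\infty^2$. By Cauchy–Schwarz and (F2), the kernel has second moment $O(\|u\|^2\|z\|^2)$. Thus
$$
\operatorname{Var}(u^\top\Delta_lz)=O\Big(\frac1m+\frac p{m^2}\Big)\|u\|^2\|z\|_\infty^2 .
$$
Apply (F2) with $k=4$ and $r=\log^2n$, followed by Markov's inequality. For large $n$, with probability at least $1-e^{-\log^2n}$,

$$
|u^\top\Delta_lz|\le\tau\|u\|\|z\|_\infty,\qquad\tau=n^{-1/4}\log^9n . \tag{9}
$$

Put $z_*=\Omega^{-1}T$ and $\Pi=I-h\Omega$. For large $n$, $\|\Pi\|\le\varrho:=1-h/\kappa$. The iteration gives
$$
z_l-z_*=-\Pi^lz_*-h\sum_{i=1}^l\Pi^{l-i}\Delta_iz_{i-1}.
$$
Since $z_{i-1}$ is independent of $\Delta_i$, we may apply (9) with $u=\Pi^{l-i}e_j$ and $z=z_{i-1}$. There are at most $pL^2$ such choices. Outside an event of negligible probability,
$$
\|z_l-z_*\|_\infty\le b_l:=\varrho^l\|z_*\|+h\tau\sum_{i=1}^l\varrho^{l-i}\|z_{i-1}\|_\infty\qquad\text{for all }l\le L .
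$$
It follows that $b_l\le(\varrho+h\tau)b_{l-1}+h\tau\|z_*\|_\infty$. For large $n$ we have $\varrho+h\tau\le1-h/(2\kappa)$, and so
$$
b_L\le\big\{\sqrt p\,e^{-hL/(2\kappa)}+2\kappa\tau\big\}\|z_*\|_\infty\le n^{-1/5}\|z_*\|_\infty .\qquad\square
$$

### Proof of Theorem 4.6

Apply Lemmas 4.3 and 4.4 to the $n'$ subjects of Step 2. By Appendix A, this changes $N$ by a factor $1+o(1)$. Condition on a matrix $B$ satisfying the conclusions of Lemma 4.4, and take $u=\Omega^{-1}e_j$.

We have $u^\top\Omega u=v_j$, $\|u\|\le\kappa$ and $n\theta\to0$. For $|t|=O(N\theta)$, Lemma 4.3 therefore bounds the log moment generating function of $u^\top(T-\mu)$ by $(1+o(1))t^2v_j/N$. Chernoff's inequality with $t=\pm xN\theta/(2v_j)$ gives

$$
\mathbb P\big(|u^\top(T-\mu)|\ge x\theta\mid B\big)\le2\exp\{-(1-o(1))4x^2\lambda/v_j\}. \tag{10}
$$

With $t=\pm N\theta$, the probability of a deviation of size $\theta\log n$ is at most $2\exp\{-16\lambda(\log n-2\kappa)\}$, which is negligible. Hence $\|\Omega^{-1}T\|_\infty\le2\theta\log n$ outside an event of negligible probability.

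The batches are independent of $T$, and $\lambda\to\infty$ implies $p\le n^{3/2}$ for large $n$. Lemma 4.5 now gives $\|\widehat\vartheta-\Omega^{-1}T\|_\infty=o(\theta)$. Also $u^\top\mu=\vartheta_j+o(\theta)$ by Lemma 4.4. The result follows from (10) with $x-o(1)$ in place of $x$. $\square$

### Proof of Lemma 4.7

Given $X$, let $Z_1,Z_2,\dots$ be independent $\mathrm N(0,K_g)$ vectors. Define the columns of $Y$ recursively by
$$
Y_k=Y_{1:k-1}\beta_k+s_kZ_k .
$$
For fixed $\beta_k\in\mathbb R^{k-1}$ and $s_k>0$, we have $Y=ZA$ for an upper triangular matrix $A$ with positive diagonal. This is the required matrix-normal law with $V=A^\top A$. As the prior, take all $\beta_k$ and $s_k$ independent, with $\beta_k\sim\mathrm N(0,\tau_k^2I)$ and $\log s_k$ uniform on $[-\tau_k,0]$.

Write $Z_k=Y_{1:k-1}\gamma_k+r_kf_k$, where $f_k$ is the $k$th Gram–Schmidt vector of $Z$ and $r_k>0$. For $k>n$, take $f_k=0$, $r_k=1$, and the solution $\gamma_k$ of least norm. Then
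$$
Y_k=Y_{1:k-1}(\beta_k+s_k\gamma_k)+s_kr_kf_k .
$$
Condition on $X$, $Z$ and the earlier draws. The total variation distance between the laws of $(\beta_k+s_k\gamma_k,s_kr_k)$ and $(\beta_k,s_k)$ is at most
$$
\min\{1,(\|\gamma_k\|+|\log r_k|)/\tau_k\}.
$$
The law of $(\gamma_k,r_k)$ depends only on $g$ and $\tau_1,\dots,\tau_{k-1}$. By dominated convergence, we can choose $\tau_k$ so that this bound has expectation at most $\epsilon2^{-k}$ for every $g$ in the finite set.

Successive maximal couplings now show that $Y=Y^*$ with probability at least $1-\epsilon$, where
$$
Y_k^*=Y^*_{1:k-1}\beta_k^*+s_k^*f_k .
$$
Here the starred coefficients follow the prior and are independent of $(X,Z)$. Given $(X,P_1,\dots,P_d)$, the vectors $f_k$ are determined up to independent uniform signs. Thus $(X,Y^*)$ is the required randomized function.

If $q=\infty$, multiply response $k$ by a constant $c_k>0$ so small that the prior probability of $c_k^2V_{kk}>2^{-k}$ is at most $2^{-k}$. By the Borel–Cantelli lemma, the rescaled covariance has finite trace almost surely. $\square$

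### Proof of Lemma 4.8

Under $H=0$, we may take $F_k$ to be the first $k$ columns of a Haar matrix $F\in SO(n)$. About the weights we use only that $a_k\ge0$, $\sum_k a_k\le n$, $N=2\sum_k a_kk(n-k)$ and $\mathbb E\mathcal L_H=1$. The lemma therefore also holds for the likelihood of $P_q$ alone, with $N=nq(n-q)$.

Let $\|H\|\to0$ and write $\sigma^2=\sigma^2(H)$. The estimates below hold along every such sequence, and hence uniformly over $j$.

*Step 1: Expansion of the likelihood.* Define
$$
\ell_H=\sum_ka_k\operatorname{tr}(P_kH),\qquad Q_H=\sum_ka_k\|P_kH(I-P_k)\|_{\rm F}^2=\frac12\sum_ka_k\|HP_k-P_kH\|_{\rm F}^2 .
$$
Let $\psi(t)=\log\det(F_k^\top e^{tH}F_k)$, and let $P(t)$ project onto the range of $e^{tH/2}F_k$. Then $\psi'=\operatorname{tr}(PH)$ and $2P'=(I-P)HP+PH(I-P)$. In block form relative to $P(t)$,
$$
\psi''=\|H_{12}\|_{\rm F}^2,\qquad\psi'''=\operatorname{tr}(H_{12}H_{22}H_{21})-\operatorname{tr}(H_{21}H_{11}H_{12}).
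$$
Hence $|\psi'''|\le2\|H\|\psi''$. Taylor's formula for $\psi(-1)$ gives

$$
\log\mathcal L_H=\ell_H-R_H,\qquad e^{-2\|H\|}Q_H\le2R_H\le e^{2\|H\|}Q_H . \tag{11}
$$

Each off-diagonal entry of $F^\top HF$ has second moment $\|H\|_{\rm F}^2/\{(n-1)(n+2)\}$, by the Haar moment formulas in [16, Appendix A]. Thus $\mathbb EQ_H=\sigma^2$. Also $\mathbb E\ell_H=0$.

*Step 2: Concentration of the remainder.* Move along $e^{tS}F$, with $S$ skew-symmetric and $\|S\|_{\rm F}=1$. The derivative of $P_k$ is $SP_k-P_kS$, which has Frobenius norm at most one. It follows that

$$
\|\nabla\sqrt{Q_H}\|\le\sqrt{2n}\,\|H\|,\qquad\|\nabla\ell_H\|\le\sum_ka_k\|HP_k-P_kH\|_{\rm F}\le\sqrt{2nQ_H}. \tag{12}
$$

Let $\Lambda(s)=\log\mathbb Ee^{sQ_H}$ and $b=2c_0\|H\|^2$. By (F3) and (12), $s\Lambda'-\Lambda\le bs^2\Lambda'$. So $(1/s-b)\Lambda(s)$ is nonincreasing, and its limit at zero is $\sigma^2$. Therefore $\Lambda(s)\le s\sigma^2/(1-bs)$ for all $s<1/b$.

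Since $b\to0$, (11) gives, for every fixed real $s$,

$$
\log\mathbb Ee^{sR_H}\le(s/2+o(1))\sigma^2 . \tag{13}
$$

If $\sigma\to\infty$, Chernoff's inequality with arbitrarily large fixed $s$ also gives

$$
\sigma^{-2}\log\mathbb P\{Q_H>(1+\zeta)\sigma^2\}\to-\infty\qquad\text{for each }\zeta>0 . \tag{14}
$$

*Step 3: Tails of $\ell_H$.* Fix conjugate exponents $r,r'>1$. Hölder's inequality yields
$$
1=\mathbb E\mathcal L_{H/r}\le(\mathbb Ee^{\ell_H})^{1/r}(\mathbb Ee^{-r'R_{H/r}})^{1/r'},
$$
$$
\mathbb Ee^{\ell_H}=\mathbb E\big(\mathcal L_{rH}^{1/r}e^{R_{rH}/r}\big)\le(\mathbb Ee^{r'R_{rH}/r})^{1/r'} .
$$
By (13), $\sigma^{-2}\log\mathbb Ee^{\ell_H}$ lies between $1/(2r)-o(1)$ and $r/2+o(1)$. Let $r\downarrow1$, and apply the conclusion to $tH$ for each real $t$. If $\sigma\to\infty$, (F4) gives

$$
\mathbb P(\ell_H>x\sigma^2)=\exp\{-(x^2/2+o(1))\sigma^2\},\qquad x>0 . \tag{15}
$$

Part (a) follows from (11), (14) and (15) with $x=1/2+\zeta$, on letting $\zeta\downarrow0$.

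*Step 4: Part (b), Case 1.* The negative part of $\log\mathcal L_{H_j}$ has expectation at most $\mathbb ER_{H_j}+\mathbb E\mathcal L_{H_j}=o(\log|J|)$. Thus $\mathbb P(\mathcal L_{H_j}<|J|^{-1/2})\to0$ uniformly in $j$. By Markov's inequality, with probability tending to one at least half of the ratios are $|J|^{-1/2}$ or more. Their sum is then at least $|J|^{1/2}/2$.

*Step 5: Part (b), Case 2.* Choose constants $1/2<x<y$ with $\log|J|\ge y^2\sigma^2/2$. By (15), each event $\{\ell_{H_j}>y\sigma^2\}$ has probability $\exp\{-(y^2/2+o(1))\sigma^2\}$. Applied to $H_j+H_{j'}$, (15) bounds the probability of each pairwise intersection by $\exp\{-(y^2+o(1))\sigma^2\}$. The second moment inequality gives

$$
\mathbb P\big(\max_j\ell_{H_j}>y\sigma^2\big)\ge e^{-o(\sigma^2)} . \tag{16}
$$

Let $\mathcal A=\{\max_j\ell_{H_j}\le x\sigma^2,\ \max_jQ_{H_j}\le2\sigma^2\}$. Suppose $\mathbb P(\mathcal A)$ stays away from zero along a subsequence. By (F3), the points within geodesic distance $(y-x)\sigma/(3\sqrt n)$ of $\mathcal A$ then have probability at least $1-e^{-c\sigma^2}$, for some $c>0$. On that neighborhood, (12) gives first $Q_{H_j}\le4\sigma^2$ and then $\ell_{H_j}\le y\sigma^2$ for all $j$. This contradicts (16). Hence $\mathbb P(\mathcal A)\to0$.

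By (14) and $\log|J|=O(\sigma^2)$, we have $\max_jQ_{H_j}\le(1+o_{\mathbb P}(1))\sigma^2$. So $\max_j\ell_{H_j}>x\sigma^2$ with probability tending to one. Since $x>1/2$, (11) shows that $\max_j\mathcal L_{H_j}\to\infty$ in probability. $\square$

### Proof of Theorem 4.9

*Parts (i) and (iii).* Predictor $j$ is misclassified only if $|\widehat\vartheta_j-\vartheta_j|\ge\theta/2$. Summing Theorem 4.6 with $x=1/2$ proves the bound in (i). We will also use

$$
\Psi(t+s)\le e^{-s/\kappa}\Psi(t)\qquad(s\ge0). \tag{17}
$$

If $\lambda=O(\log n)$, then $\Psi(\lambda)\ge e^{-\lambda}$ dominates every negligible sequence. Applying the bound with $\eta/2$ and using (17) removes $\varepsilon_n$.

In (iii), $\log p\le\lambda=o(d)$, so the hypotheses of (i) hold. Apply (i) with $\eta/4$. Since $(1-\eta/4)(1+\eta)\ge1+\eta/2$, (17) bounds the risk by $e^{-\eta\lambda_*/(2\kappa)}+\varepsilon_n$, which tends to zero.

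The lower bounds use a common family of parameters, which we construct first.

*Step 1: Local least favorable directions.* The minimum of $\delta^\top\Omega\delta$ subject to $\delta_j=1$ is $1/v_j$, attained at $\Omega^{-1}e_j/v_j$. We approximate this minimizer by a vector with boundedly many nonzero entries.

Fix a small $\epsilon>0$ and a polynomial $\pi$ with $|\pi(x)-1/x|\le\epsilon$ on $[1/\kappa,\kappa]$. Because $\|\Omega\|_\infty\le\kappa$, we have $\|\pi(\Omega)\|_\infty\le C_1$ for a constant $C_1$. Set to zero all entries of $\pi(\Omega)$ smaller than $\epsilon^2/C_1$ in absolute value. The resulting matrix is symmetric and has at most $C_2=C_1^2/\epsilon^2$ nonzero entries per column. Its $j$th column is within Euclidean distance $2\epsilon$ of $\Omega^{-1}e_j$.

Divide that column by its $j$th entry. Call the result $\delta^{(j)}$, and its support $S_j$. If $\epsilon$ is small enough in terms of $\kappa$ and $\eta$, then

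$$
\delta_j^{(j)}=1,\qquad\|\delta^{(j)}\|_\infty\le\kappa+\tfrac12,\qquad\frac1{v_j}\le\omega_j:=\delta^{(j)\top}\Omega\delta^{(j)}\le\frac{1+\eta/3}{v_j}. \tag{18}
$$

*Step 2: A partition of the predictors.* Let $r\to\infty$. We claim that $\{1,\dots,p\}$ splits into $O(r^3)$ sets $J$, each of size at most $\lceil p/r\rceil$, such that for distinct $j,j'\in J$,

$$
S_j\cap S_{j'}=\emptyset,\qquad|\delta^{(j)\top}\Omega\delta^{(j')}|\le1/r,\qquad|\omega_j-\omega_{j'}|\le1/r . \tag{19}
$$

Each $S_j$ meets at most $C_2^2$ supports. Greedy coloring therefore achieves the first property with $O(1)$ colors. Within a color, $\sum_{j'}|\delta^{(j)\top}\Omega\delta^{(j')}|\le C_2\kappa(\kappa+1)^2$. So each $j$ violates the second property with only $O(r)$ indices, and $O(r)$ further colors suffice. The third property and the size bound each require $O(r)$ further subdivisions.

*Step 3: The prior.* Fix one such $J$. Let $g^{(j)}$ have entries $1+\max(0,-\delta_i^{(j)})$ for $i\in S_j\setminus\{j\}$, and zero elsewhere. For $\xi\in\{0,1\}^J$, put
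$$
g(\xi)=\theta'\sum_{j\in J}\big(g^{(j)}+\xi_j\delta^{(j)}\big),\qquad\theta'=(1+\zeta_n)\theta,\qquad\zeta_n=2(\kappa+2)C_2|J|\theta .
$$
Since $|J|=o(p)$ and $p\theta<1$, we have $\zeta_n\to0$. The nonzero entries of $g(\xi)$ lie in $[\theta',(\kappa+3/2)\theta']$, and their sum is at most $\zeta_n$ for large $n$. Thus $G_i=g_i(\xi)V$ defines a member of $\mathcal P(\theta)$ for every $V$. A predictor $j\in J$ is active exactly when $\xi_j=1$.

Give $\xi$ the uniform prior, and give $V$ the prior of Lemma 4.7. The total variation error there is arbitrarily small for each $n$. It therefore suffices to bound the Bayes risk of selectors that observe only $(X,P_1,\dots,P_d)$.

*Step 4: Likelihood ratios of neighbors.* Let $S=\bigcup_{j\in J}S_j$, so that $|S|=o(p)$. By standard Gaussian bounds, the event
$$
\mathcal E=\Big\{\|X_S\|^2\le9\kappa(n+|S|),\quad\max_{i,i'}|x_i^\top x_{i'}/n-\Sigma_{ii'}|\le n^{-1/4}\Big\}
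$$
has probability tending to one. On $\mathcal E$, the matrix $K=K_{g(\xi)}$ satisfies $\|K-I\|=o(1)$, uniformly in $\xi$.

Changing the bit $\xi_j$ replaces $K$ by $K'=K\pm\theta'XD_{\delta^{(j)}}X^\top$. This perturbation has bounded rank and norm $O(n\theta)=o(1)$. Let $H_j$ be the traceless part of $\log(K^{-1/2}K'K^{-1/2})$. Then
$$
\|H_j\|=o(1),\qquad\big\|H_j\mp\theta XD_{\delta^{(j)}}X^\top\big\|_{\rm F}=o(n\theta).
$$
On $\mathcal E$, it follows that $\operatorname{tr}(H_jH_{j'})=n^2\theta^2\{\pm\delta^{(j)\top}\Omega\delta^{(j')}+o(1)\}$. Hence, uniformly in $\xi$ and in $j\ne j'$,

$$
\sigma^2(H_j)=8\lambda\{\omega_j+o(1)\},\qquad\sigma^2(H_j+H_{j'})=8\lambda\{\omega_j+\omega_{j'}+o(1)\}. \tag{20}
$$

Left multiplication by $K^{-1/2}$ acts bijectively on nested subspaces. After this transformation, the observed subspaces have the law $H=0$ under $\xi$, and the neighbor has likelihood ratio $\mathcal L_{H_j}$.

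*Part (ii).* Take $r=\min(\lambda,\log p)$. Given $X$ and the other bits, the Bayes error for $\xi_j$ is $\frac12\mathbb E\min(1,\mathcal L_{H_j})$. By Lemma 4.8(a), (18) and (20), the Bayes risk is eventually at least
$$
\frac14\sum_{j\in J}e^{-(1+\eta/2)\lambda/v_j}.
$$
For the best set $J$ in the partition, this is at least $c\,r^{-3}\Psi\{(1+\eta/2)\lambda\}$ for a constant $c>0$. By (17) and $r\le\lambda$, it eventually exceeds $\Psi\{(1+\eta)\lambda\}$.

*Part (iv).* Take $r=\log p$. Passing to subsequences, we may assume that $\lambda/\log p$ either tends to zero or stays away from zero.

In the first case, choose the largest $J$. Then $\log|J|\sim\log p$, and Case 1 of Lemma 4.8(b) applies.

In the second case, note that $\Psi\{(1+\eta)\lambda\}\ge\Psi(\lambda_*)=1$. So some $J$ has $\sum_{j\in J}e^{-(1+\eta)\lambda/v_j}\ge c\,r^{-3}$. Put $\sigma^2=8\lambda\omega_{j_0}$ for any $j_0\in J$. By (18) and (19),
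$$
\log|J|\ge\Big(\frac{1+\eta}{1+\eta/3}-o(1)\Big)\frac{\sigma^2}8,\qquad\log|J|\le\log p=O(\sigma^2).
$$
Together with (20), this verifies Case 2 of Lemma 4.8(b).

In both cases, the posterior probability $\pi_\xi$ of the true configuration is at most $1/\sum_j\mathcal L_{H_j}$. It therefore tends to zero in probability. The Bayes success probability of any selector is at most
$$
\mathbb E\max_{\xi'}\pi_{\xi'}\le\Big(\mathbb E\sum_{\xi'}\pi_{\xi'}^2\Big)^{1/2}=(\mathbb E\pi_\xi)^{1/2}\to0 .
$$

*Part (v).* An invariant selector depends on $Y$ only through $P_q$. Repeat the proofs of (ii) and (iv) with $V=I$, using the likelihood of $P_q$ from Appendix A. Lemma 4.7 is not needed, and Lemma 4.8 holds with $N=nq(n-q)$. $\square$

### Proof of Corollary 4.10

The matrix $\Omega$ is AR(1) with parameter $\phi^2$. Its inverse is tridiagonal, with $v_j=v$ for $1<j<p$ and $v_1=v_p\le v$. Thus $\lambda_*\sim v\log p$, while $\lambda=R^4N/(16p^2)$. If $q\ge n-1$, then $N=(n^3-n)/3$ and $\log p_*\sim\frac32\log n$. The claims follow from Theorem 4.9(iii)–(iv). $\square$
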